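# The Price of Exactness for Stationary Decentralized Stochastic Approximation in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized stochastic approximation seeks the fixed point of an average of $\rho$-contractions. With a constant step size, differences between the agents leave a bias. In the Euclidean norm this bias can be removed at no cost in the horizon $\kappa=1/(1-\rho)$. We determine the cost in arbitrary norms for *stationary gossip schemes*, that is, linear constant-coefficient methods that query one point per agent per iteration. Their coefficients may depend on $\kappa$ and on a bound on the network's mixing time, but not on the network itself or the dimension. For a fixed mixing bound and a fixed number $p\ge2$ of stored vectors, the optimal number of rounds per digit of accuracy is
$$\Theta\big(\kappa^{1+1/\lfloor (p+1)^2/2\rfloor}\big).$$
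The exponents are $5/4,\ 9/8,\ 13/12,\dots$ With unlimited storage the optimum is $\Theta(\kappa\log\log\kappa)$. The lower bounds hold in the sup norm, on networks with spectral gap at least $1/2$, with noise confined to finitely many iterations. A new algorithm attains all of them, and we apply it to multi-task reinforcement learning.

## 1 Introduction

Many reinforcement learning (RL) algorithms are stochastic approximation (SA) methods for operators that contract in a non-Euclidean norm. When $n$ networked agents hold operators $H_1,\dots,H_n$, their task is to solve
$$\frac1n\sum_{i=1}^nH_i(x_*)=x_*. \tag{1}$$

[Wang and Zheng, 2024] studied this problem for contractions in an arbitrary norm. Their algorithm DLMSA uses a step size $\alpha$ and gossips every $K$ steps over a network with spectral gap $\delta$. Its squared-error bound contains a term $\alpha^2K^2/\delta^2$, which remains when there is no noise. This term leads to their communication bound $\widetilde O(1/\sqrt\epsilon)$.

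In Euclidean optimization, EXTRA, exact diffusion and gradient tracking remove such a term by storing one more vector [Shi *et al.*, 2015; Yuan *et al.*, 2019; Nedić *et al.*, 2017]. On a well-connected network, a tracking method solves the Euclidean case of (1) in $O(\kappa)$ rounds per digit, as centralized iteration does. This suggests a way to improve DLMSA:

*Can a constant-coefficient gossip method remove the bias in every norm and keep the centralized dependence on the horizon?*

| Result | Norm | Operators | Stored vectors | Rounds per digit |
|---|---|---|---|---|
| DLMSA [Wang and Zheng, 2024] | any | nonlinear | 1 | stops at a bias |
| Proposition 1 | Euclidean | nonlinear | 2 | $O(\kappa)$ |
| Proposition 1 | any | affine | 3 | $O(\kappa)$ |
| Theorems 1 and 2 | any | nonlinear | 2 | $\Theta(\kappa^{5/4})$ |
| Theorems 1 and 2 | any | nonlinear | fixed $p\ge2$ | $\Theta(\kappa^{1+1/\lfloor(p+1)^2/2\rfloor})$ |
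| Theorems 1 and 2 | any | nonlinear | unlimited | $\Theta(\kappa\log\log\kappa)$ |

Table 1: Results for a fixed network mixing bound. The last three rows are optimal among stationary gossip schemes.

### 1.1 Contributions

For methods with one query per iteration the answer is negative, and we find the loss up to constants.

**A New Algorithm.** Anchored Tracking combines one tracking vector, a chain of damped gossip steps, and moving averages at several time scales. Its guarantee holds in every norm, with constants independent of the dimension and the number of agents.

**Matching Lower Bounds.** For each fixed $p$, the algorithm is optimal among stationary gossip schemes with $p$ stored vectors. When storage and the number of gossip steps per iteration are unrestricted, an overhead of order $\log\log\kappa$ is necessary and sufficient.

**Technical Challenges in Analysis.** Affine examples cannot prove these bounds, since three vectors solve affine problems at the centralized rate. We construct nonlinear operators that turn a slow common oscillation into fast local ones, which then reinforce it. To suppress these cycles, a scheme must dissipate enough at every frequency. Fast convergence limits how much it can dissipate. Counting the poles needed to meet both demands gives the exponent.

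**Application to Multi-Task RL.** The upper bound applies to Q-learning from Markovian trajectories. The hard operators come from Markov reward processes and turn-based games.

### 1.2 Related Work

**Distributed Fixed-Point Methods.** [Li *et al.*, 2020] proved linear convergence of operator tracking in Hilbert spaces. [Andrade *et al.*, 2021] obtained local linear convergence near an attracting fixed point. In the Euclidean setting, local steps can reduce communication further [Zhang *et al.*, 2024].

**Lower Bounds.** Our model extends the two-vector model of [Sundararajan *et al.*, 2019], who proved that one vector cannot give exact convergence. [Arjevani *et al.*, 2016] studied stationary methods with bounded memory for a single agent. [Tian *et al.*, 2026] computed worst-case rates of two gradient tracking methods for optimization. For sup-norm contractions, the lower bounds we know are at most linear in $\kappa$. They include those for value iteration [Goyal and Grand-Clément, 2023] and federated Q-learning [Salgia and Chi, 2024].

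**Borrowed Techniques.** Cycles were used to refute convergence by [Lessard *et al.*, 2016] and [Goujaud *et al.*, 2023]. Our Lemma 4 is a sensitivity integral in the spirit of [Bode, 1945]. The upper bound uses a stationary form of the coupling of [Cominetti *et al.*, 2014]. [Bravo *et al.*, 2019] extended that coupling to inexact iterations, and Lemma 1 without anchors is a counterpart of their estimate. Anchoring is due to [Halpern, 1967], and anchors at several scales appear in [Allen-Zhu, 2018]. See [Lee, 2026] for error bounds of a related time-varying iteration.

## 2 Preliminaries

### 2.1 Assumptions

Write $\Pi=\frac1n\mathbf 1\mathbf 1^\top$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The letters $c,C$ denote positive absolute constants.

**Assumption 1.** *The maps $H_i:\mathbb R^d\to\mathbb R^d$ are $\rho$-contractions in a common norm $\|\cdot\|$, and $\kappa=1/(1-\rho)\ge16$.*

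**Assumption 2.** *The gossip matrix $M$ is symmetric and doubly stochastic, and $\|M^\chi-\Pi\|_\infty\le1/2$ for a given integer $\chi\ge2$.*

A network with spectral gap $\delta$ satisfies Assumption 2 once $\chi\ge\delta^{-1}\ln(2\sqrt n)$. Let $\mathcal P(\kappa,\chi)$ be the class of all such instances, over all $n$, $d$ and norms.

### 2.2 Stationary Gossip Schemes

A *$(p,m)$-scheme* stores $p$ vectors of $\mathbb R^d$ at each agent and iterates
$$x_t=\mathbf C(M)s_t,\qquad y_{t,i}=H_i(x_{t,i})+\omega_{t,i},\qquad s_{t+1}=\mathbf A(M)s_t+\mathbf B(M)y_t,\qquad s_0=0. \tag{2}$$
Here $\mathbf A,\mathbf B,\mathbf C$ have sizes $p\times p$, $p\times1$ and $1\times p$. Their entries are real polynomials of degree at most $m$, where $m\ge1$. We charge $m$ communication rounds per iteration. We call $x_{t,i}$ a *query*, $y_{t,i}$ an *answer*, and $\omega_{t,i}$ the *noise*.

DLMSA with $K=1$ is a $(1,1)$-scheme. EXTRA, exact diffusion and gradient tracking are $(2,1)$-schemes when $x-H_i(x)$ replaces the gradient.

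**Definition 1.** *A scheme has rate $\gamma>0$ on a class if $\max_i\|x_{t,i}-x_*\|=O(e^{-\gamma t})$ for every instance in the class and every noise sequence with finitely many nonzero terms. The implied constant may depend on both.*

The number of rounds per digit is therefore proportional to $m/\gamma$.

## 3 Anchored Tracking

Choose integers $h\ge0$ and $k\ge1$. With a small absolute constant $c_1$, set
$$Q=\kappa^{1/(2h+2)},\qquad Z=(h+1)^2Q,\qquad \alpha=c_1\chi^{-2}Z^{-1/(k+1)}.$$
Let $\beta_j=\alpha Q^{-2j}$ for $0\le j\le h$. Let $\pi_j=Q^{-2j}/(h+1)$ for $1\le j\le h$, and $\pi_0=1-\sum_{j\ge1}\pi_j$.

**Algorithm 1 (Anchored Tracking).** Each agent stores a tracker $q^0$, anchors $q^1,\dots,q^h$ and stages $x^1,\dots,x^k$, all initially zero. One round consists of the following steps.

1. Query $x^k$ and receive the answer $y$.
2. Update $q^j\leftarrow(1-\beta_j)q^j+\beta_jy$ for $1\le j\le h$.
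3. Form $f=\pi_0y+\sum_{j\ge1}\pi_jq^j$ and $x^0=q^0+f$.
4. In one exchange, update simultaneously
$$q^0\leftarrow Mx^0-f,\qquad x^l\leftarrow M\big((1-\alpha)x^l+\alpha x^{l-1}\big)\quad(1\le l\le k).$$

This is a $(p,1)$-scheme with $p=h+k+1$. The tracker removes the bias, and each stage reduces the disagreement between agents. The anchors damp the slow oscillations that the remaining disagreement can excite.

## 4 Main Results

Put $e_p=1/\lfloor(p+1)^2/2\rfloor$. The proofs are in the appendices.

### 4.1 Finite-Time Convergence Rate of Anchored Tracking

**Theorem 1.** *Under Assumptions 1 and 2, for every noise sequence and every $T$, Algorithm 1 satisfies*
$$\max_i\|x_{T,i}-x_*\|\le C\kappa\max\Big\{e^{-\gamma T}\max_i\|H_i(0)\|,\ \max_{t<T,\,i}e^{-\gamma(T-t)}\|\omega_{t,i}\|\Big\}, \tag{3}$$
*where $\gamma=c_0\alpha/(k\kappa)$ and $c_0$ is an absolute constant. In particular:*

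*(a) For $h=\lceil\ln\kappa\rceil$ and $k=\lceil\ln\ln\kappa\rceil$, we have $1/\gamma\le C\chi^2\kappa\ln\ln\kappa$.*

*(b) For $p\ge2$, $h=\lfloor(p-1)/2\rfloor$ and $k=p-1-h$, we have $1/\gamma\le Cp\,\chi^2\kappa^{1+e_p}$.*

### 4.2 Lower Bounds

**Theorem 2.** *Let $\kappa\ge16$, and suppose that a $(p,m)$-scheme has rate $\gamma$ on the sup-norm instances of $\mathcal P(\kappa,2)$. Then:*

*(a) $m/\gamma\ge c\,\kappa\ln\ln\kappa$.*

*(b) $p\ge2$ and $1/\gamma\ge c_{p,m}\,\kappa^{1+e_p}$, where $c_{p,m}>0$ depends only on $p$ and $m$.*

*(c) For some larger $\kappa'$, the same scheme has no positive rate on the sup-norm instances of $\mathcal P(\kappa',2)$.*

**Remark 1 (Origin of the exponent):** Exactness uses one vector. Dividing the others into $h$ anchors and $k$ stages gives an overhead of $\kappa^{1/(2(h+1)(k+1))}$, which is smallest for an even split. The lower bound finds the same division among the poles of an arbitrary scheme.

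**Remark 2 (Standard corrections):** Every tuning of EXTRA, exact diffusion or gradient tracking that works on $\mathcal P(\kappa,2)$ needs $\Omega(\kappa^{5/4})$ rounds per digit. A third vector gives a polynomial improvement.

**Remark 3 (Scope):** The hard networks are $M=\lambda I+(1-\lambda)\Pi$ with $\lambda\in[0,1/2]$ and $n$ large. The scheme must not be tuned to $M$, since knowledge of $M$ permits exact averaging. Theorem 2 does not cover time-varying or nonlinear updates, or several different local queries within an iteration. We do not claim that the factor $\chi^2$ in Theorem 1 is optimal.

The loss requires both non-Euclidean geometry and nonlinearity.

**Proposition 1.** *There is a $(2,1)$-scheme with rate $c/(\chi^2\kappa)$ on the Euclidean instances of $\mathcal P(\kappa,\chi)$. There is a $(3,1)$-scheme with rate $c/(\chi^3\kappa)$ on its affine instances. The coefficients of both depend only on $\chi$.*

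## 5 Application to Multi-Task Reinforcement Learning

Let each agent follow a fixed behavior policy in its own finite Markov decision process. The processes share their states, actions and discount $\gamma_{\rm d}$, and have rewards in $[0,1]$. Assume that the agents' trajectories are independent. Assume also that each state-action chain is irreducible and aperiodic, with stationary probabilities at least $\mu_{\min}$.

The expected Q-learning update is $H_i(x)=x+D_i(\mathcal B_ix-x)$. Here $\mathcal B_i$ is the Bellman optimality operator and $D_i$ is the diagonal matrix of stationary probabilities. Assumption 1 holds in the sup norm with $\kappa=\max\{16,1/(\mu_{\min}(1-\gamma_{\rm d}))\}$.

**Corollary 1.** *Under these conditions and Assumption 2, answer each query of Algorithm 1 by averaging a batch of consecutive sampled updates at that query. For $\epsilon\le1/2$, one obtains $\max_i\|x_{T,i}-x_*\|_\infty^2\le\epsilon$ with probability at least $0.9$ after*
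$$T=O\big(\chi^2\kappa\ln\ln\kappa\cdot\ln(\kappa/\epsilon)\big)$$
*rounds. Each agent uses $O(\epsilon^{-1}\ln^2(1/\epsilon))$ samples, with an instance-dependent constant.*

*Proof.* Use Theorem 1(a), and put $\sigma=\sqrt\epsilon/(C\kappa)$. As long as all earlier errors are at most $\sigma$, (3) confines the queries to a fixed ball. On that ball the sampled updates are bounded. By geometric mixing, a batch of size $K$ then has conditional mean-square error at most $C'/K$, where $C'$ depends on the instance.

By Chebyshev's inequality and a union bound, some error exceeds $\sigma$ with probability at most $nTC'/(K\sigma^2)$. Take $K=\lceil10nTC'/\sigma^2\rceil$ and apply (3). ∎

The proof of Theorem 2 uses only constant maps, Bellman operators of Markov reward processes, and the max-min operators (8) of deterministic turn-based games. The theorem therefore applies even to schemes that are required to work only for discounted dynamic programming with these operators.

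## 6 Conclusion

Stationary gossip schemes can remove the bias of decentralized SA in every norm, but they cannot keep the centralized dependence on the horizon. The optimal overhead is $\kappa^{e_p}$ with $p$ vectors and $\log\log\kappa$ with unlimited storage. It remains open whether local steps or time-varying coefficients remove the last factor.

## Appendix A: Proof of Theorem 1

Every scheme (2) satisfies $x_t=\sum_{s\ge1}g_s(M)y_{t-s}$, with $y_t=0$ for $t<0$, where
$$G(z,\lambda)=\sum_{t\ge1}g_t(\lambda)z^t=z\,\mathbf C(\lambda)(I-z\mathbf A(\lambda))^{-1}\mathbf B(\lambda). \tag{4}$$
Write $g(z)=G(z,1)$. We identify a power series with its coefficient sequence and write $*$ for convolution.

Let $R_\beta(z)=\beta/(1-(1-\beta)z)$, the generating function of the geometric law on $\{0,1,\dots\}$. For Algorithm 1,
$$G(z,\lambda)=F(z)\,\frac{1-z}{1-\lambda z}\,\big(\lambda zR_\alpha(\lambda z)\big)^k,\qquad F=\pi_0+\sum_{j\ge1}\pi_jR_{\beta_j}.$$
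Hence $g=\sum_{j=0}^h\pi_jR_{\beta_j}N_j$, where $N_0=z^kR_\alpha^{k-1}$ and $N_j=z^kR_\alpha^k$ for $j\ge1$. All these factors generate probability laws. The parameters satisfy
$$\frac\alpha\kappa\le\beta_j\le\frac12,\qquad \frac{\pi_j}{\beta_j}\ge\frac1{(h+1)\alpha},\qquad\sum_{j=0}^h\frac{\pi_j}{\beta_j}\le\frac2\alpha. \tag{5}$$
For $\gamma\le\beta/4$ we have $R_\beta(e^\gamma)\le1+4\gamma/\beta$. So, for small $c_0$, each of $g$, $F$, $N_j$ and $\sum_j\pi_jR_{\beta_j}$ is at most $1+1/(4\kappa)$ at $z=e^\gamma$.

Fix $T$. For a bounded sequence indexed by all integers $t\le T$, define
$$\|v\|_\gamma=\sup_{t\le T}e^{\gamma t}\|v_t\|,\qquad \Delta v_t=v_t-v_{t-1}.$$
For network sequences, the supremum also runs over agents.

**Lemma 1.** *Let $H$ be a $\rho$-contraction with fixed point $x_*$. If bounded sequences satisfy $u=g*(H(u)+e)$, then*
$$\|u-x_*\|_\gamma\le C\kappa\|e\|_\gamma,\qquad\|\Delta u\|_\gamma\le C\alpha Z\|e\|_\gamma.$$

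*Proof.* The first bound follows from $\|u-x_*\|_\gamma\le g(e^\gamma)(\rho\|u-x_*\|_\gamma+\|e\|_\gamma)$.

*Step 1: a recursion over lags.* For integers $s\ge0$, put
$$D_v(s)=\sup_{t+s\le T}e^{\gamma t}\|v_{t+s}-v_t\|\le2\|v\|_\gamma.$$
A nonnegative kernel $N$ satisfies $D_{N*v}\le N(e^\gamma)D_v$.

Under $\mathbb E_j$, let $X,Y$ be independent and geometric with parameter $\beta_j$. Set $s'=(s-X+Y)\mathbf 1_{X<s}$. Memorylessness gives $\mathbb E_js'=s$ and
$$(R_{\beta_j}*v)_{t+s}-(R_{\beta_j}*v)_t=\mathbb E_j\big[(v_{t+s-X}-v_{t-Y})\mathbf 1_{X<s}\big].$$
Therefore $D_{R_{\beta_j}*v}(s)\le\mathbb E_j[e^{\gamma Y}D_v(s')]$.

Since $g$ has a factor $R_\alpha$ and $\mathbb P_0(X<s)\le\min\{1,\alpha s\}$, this gives $D_{g*e}(s)\le C\min\{1,\alpha s\}\|e\|_\gamma$. Also $D_{H(u)}\le\rho D_u$. We obtain
$$D_u(s)\le\mathcal TD_u(s)+C\min\{1,\alpha s\}\|e\|_\gamma, \tag{6}$$
where
$$\mathcal T\varphi(s)=\Big(1-\frac3{4\kappa}\Big)\sum_j\pi_j\mathbb E_j[e^{\gamma Y}\varphi(s')].$$
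The operator $\mathcal T$ is positive and has sup-norm less than one.

*Step 2: a supersolution.* Let
$$\Lambda_j=Q/\beta_j,\qquad \phi_j(s)=\Lambda_j(1-e^{-s/\Lambda_j}),\qquad \phi=\sum_{j=0}^h\phi_j.$$
For $s\ge1$, concavity gives $\phi(s')\le\phi(s)(1+Y/s)\mathbf 1_{X<s}$. Hence
$$\mathbb E_j[(e^{\gamma Y}-1)\phi(s')]\le C\gamma\,\phi(s)\min\{1,\beta_js\}\Big(\frac1{\beta_j}+\frac1{\beta_j^2s}\Big)\le\frac{C\gamma}{\beta_j}\phi(s).$$
Let $J_j(s)=\phi(s)-\mathbb E_j\phi(s')$. By (5), for small $c_0$,
$$\phi-\mathcal T\phi\ge\frac12\sum_j\pi_jJ_j+\frac{\phi}{2\kappa}.$$
Since $\mathbb E_js'=s$, the quantity $J_j(s)$ is the sum over $l$ of the expectations of the nonnegative gaps
$$\phi_l(s)+\phi_l'(s)(s'-s)-\phi_l(s').$$
We use three estimates.

* Suppose $s\le\Lambda_j$. The event $\{X<\min(s,1/\beta_j),\ Y\ge2/\beta_j\}$ has probability at least $c\min\{1,\beta_js\}$. On it, $s'-s\ge1/\beta_j$. Since $-\phi_j''\ge e^{-2}/\Lambda_j$ on $[0,2\Lambda_j]$, we get $J_j(s)\ge c\min\{1,\beta_js\}/(Q\beta_j)$.
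* Suppose $\Lambda_{j-1}\le s\le1/\beta_j$ with $j\ge1$. Then $\mathbb P_j(s'=0)\ge1/4$. At $s'=0$ the gap of $\phi_{j-1}$ is at least $(1-2/e)\Lambda_{j-1}$. So $J_j(s)\ge c\Lambda_{j-1}=c/(Q\beta_j)$.
* Suppose $s\ge\Lambda_h$. Then $\phi(s)/\kappa\ge c\Lambda_h/\kappa=c/(Q\alpha)$.

Use the first estimate on $[1,\Lambda_0]$ and on each $[1/\beta_j,\Lambda_j]$, and the other two elsewhere. By (5), for all $s\ge0$,
$$\phi(s)-\mathcal T\phi(s)\ge\frac{c\min\{1,\alpha s\}}{(h+1)Q\alpha}.$$

Take $A=C(h+1)Q\alpha\|e\|_\gamma$. Then (6) gives $D_u-A\phi\le\mathcal T(D_u-A\phi)$. Iterating yields $D_u\le A\phi$. Finally, $\phi(1)\le h+1$ and $\|\Delta u\|_\gamma=e^\gamma D_u(1)$. ∎

*Proof of Theorem 1.* For $t<0$, set $x_t=y_t=0$ and $\omega_{t,i}=-H_i(0)$. Let bars denote network averages, and put $u=g*\bar y$ and $\varepsilon_i=x_i-u$. Then $\varepsilon$ is the convolution of $\Delta y$ with
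$$F(z)(I-zM)^{-1}\big(zMR_\alpha(zM)\big)^k(I-\Pi).$$
Assumption 2 gives $\|M^t-\Pi\|_\infty\le2\cdot2^{-\lfloor t/\chi\rfloor}$. Since $\gamma\chi\le1/4$, we have $\sum_te^{\gamma t}\|M^t-\Pi\|_\infty\le C\chi$. Inserting the projection $I-\Pi$ in each factor gives
$$\|\varepsilon\|_\gamma\le C\chi(C\alpha\chi)^k\|\Delta y\|_\gamma\le C(Cc_1)^kZ^{-k/(k+1)}\|\Delta y\|_\gamma.$$

Next, $\bar y=\bar H(u)+e$ with $\|e\|_\gamma\le\|\varepsilon\|_\gamma+\|\omega\|_\gamma$. By contractivity and Lemma 1,
$$\|\Delta y\|_\gamma\le\|\Delta u\|_\gamma+3\|\varepsilon\|_\gamma+3\|\omega\|_\gamma\le CZ^{k/(k+1)}\big(\|\varepsilon\|_\gamma+\|\omega\|_\gamma\big).$$
For small $c_1$, the last two displays imply $\|\varepsilon\|_\gamma\le\|\omega\|_\gamma$. Lemma 1 now gives $\|x-x_*\|_\gamma\le C\kappa\|\omega\|_\gamma$. As $x_T$ does not depend on $\omega_T$, this is (3).

In cases (a) and (b), $(h+1)^{2/(k+1)}\le C$. In case (a), $Q\le\sqrt e$. In case (b), $2(h+1)(k+1)=1/e_p$. The two bounds on $1/\gamma$ follow. ∎

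## Appendix B: Proof of Theorem 2

### B.1 Necessary Conditions

Fix $\lambda\in[0,1/2]$ and let $M=\lambda I+(1-\lambda)\Pi$. Then $\|M^2-\Pi\|_\infty\le2\lambda^2\le1/2$. With $G$ from (4), put
$$g=G(\cdot,1),\qquad b=G(\cdot,\lambda),\qquad a=g-b.$$
Then $G(z,M)=bI+a\Pi$. Its diagonal entries are $b_n=b+a/n$. The other entries of each row sum to $a_n=(1-1/n)a$.

Apply Definition 1 to two agents with the constant scalar maps $(1,1)$, and then $(1,-1)$. It follows that $g$ and $b$ are analytic in $|z|<e^\gamma$, with $g(1)=1$ and $b(1)=0$.

**Lemma 2.** *For $|z|<e^\gamma$, we have $|a(z)|+|b(z)|\le1/\rho$.*

*Proof.* Suppose this fails at $z_0$. For large $n$ there are complex numbers $u,v$ of modulus less than one such that $f=\rho(ua_n+vb_n)$ satisfies $f(z_0)=1$. For large $q$, both $u$ and $v$ are convex combinations of the $q$-th roots of unity.

Take the state space $[n]\times\mathbb Z_q$. Agent $j$'s transition matrix $P_j$ sends $(i,l)$ to $(j,l+X)$. The law of $X$ is chosen so that $\mathbb Ee^{2\pi\mathrm iX/q}$ equals $u$ when $i\ne j$ and $v$ when $i=j$. Put
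$$\eta(i,l)=e^{2\pi\mathrm il/q},\qquad H_j(x)=\rho P_j(x+\eta).$$
The real and imaginary parts of the noiseless run are runs on two real sup-norm instances.

By induction, $x_{t,j}(j,l)=\xi_te^{2\pi\mathrm il/q}$ with $\xi_t$ independent of $j$. The series $\hat\xi=\sum_t\xi_tz^t$ satisfies $\hat\xi=f\cdot(\hat\xi+1/(1-z))$. Convergence at rate $\gamma$ makes $(1-z)\hat\xi$ analytic in $|z|<e^\gamma$. The identity $(1-f)(1-z)\hat\xi=f$ then reads $0=1$ at $z_0$. ∎

Since $g(0)=0$, Schwarz's lemma gives $1=g(1)\le e^{-\gamma}/\rho$. So $\gamma\le2/\kappa$. After halving $\gamma$, we may assume that
$$S:=\frac1{\gamma\kappa}\ge1.$$
It therefore suffices to prove (a) and (b) for large $\kappa$. For $f\in\{g,a\}$, define the *dissipation*
$$L_f(\psi)=1-\rho^2|f(e^{\mathrm i\psi})|^2\in[0,1].$$

**Lemma 3.** *For every real $\theta$ and every integer $r\ge1$,*
$$\min\big\{|b(e^{\mathrm ir\theta})|,\ |b(e^{\mathrm i(r+1)\theta})|\big\}\le8r\,L_a(\theta).$$

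*Proof.* Since $1/\rho-|a|\le2L_a$, it suffices to prove, for $|\zeta|=1$, that
$$|a(\zeta)|+\frac{\min\{|b(\zeta^r)|,|b(\zeta^{r+1})|\}}{2(r+1)}\le\frac1\rho. \tag{7}$$
Suppose (7) fails. By continuity it fails at a root of unity $\zeta\ne1$. For large $n$ it also fails there with $a_n,b_n$ in place of $a,b$.

*The cycle.* Give $(\mathbb C\times\mathbb C^2)^n$ the norm $\max_i(|u^{(i)}|+\|v^{(i)}\|_\infty)$. For $t\in\mathbb Z$, put
$$u_t=\zeta^{-t},\qquad v_t=\frac1{r+1}\big(\zeta^{-rt},\zeta^{-(r+1)t}\big).$$
Let $y_{t,j}$ equal $(0,v_t)$ in block $j$ and $(u_t,0)$ in all other blocks. Define the periodic sequence $x_t=\sum_{s\ge1}g_s(M)y_{t-s}$. Block $i$ of $x_{t,i}$ is
$$\Big(a_n(\zeta)u_t,\ \operatorname{diag}\big(b_n(\zeta^r),b_n(\zeta^{r+1})\big)v_t\Big).$$
For $|\xi|=1$,
$$\tfrac12|\xi-1|\le\max\{|\xi^r-1|,|\xi^{r+1}-1|\}\le(r+1)|\xi-1|.$$
Together with the failure of (7), this gives, for all $i,t,t'$,
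$$\|y_{t,i}-y_{t',i}\|=|u_t-u_{t'}|\le\rho\|x_{t,i}-x_{t',i}\|.$$
In particular, $x_{t,i}$ is not constant in $t$.

*The operators.* For each of the finitely many differences $x_{t,i}-x_{t',i}$, choose a real norming functional of norm one. These functionals form a linear map $\Phi$ into some $\mathbb R^d$. Following McShane's extension formula, define
$$H_i(x)_\nu=\max_t\min_l\big\{(\Phi y_{t,i})_\nu-\rho(\Phi x_{t,i})_l+\rho x_l\big\}. \tag{8}$$
This is a sup-norm $\rho$-contraction. At $x=\Phi x_{t',i}$, the inner minimum equals $(\Phi y_{t,i})_\nu-\rho\|x_{t,i}-x_{t',i}\|$. That is at most $(\Phi y_{t',i})_\nu$, with equality at $t=t'$. Hence $H_i(\Phi x_{t',i})=\Phi y_{t',i}$.

*Entering the cycle.* A finitely supported sequence of answers at negative times affects later queries only through the state at time zero. These effects therefore form a finite-dimensional space of sequences, which is closed under pointwise limits. So the effect of the infinite past $(\Phi y_t)_{t<0}$ equals that of some finitely supported past.

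Shift time, and choose finitely many noise terms to produce that past. The scheme then follows the nonconstant cycle forever without noise. This contradicts Definition 1. ∎

**Lemma 4.** *For $f\in\{g,a\}$ and $0<\sigma\le1$,*
$$1-\rho f(e^{-\sigma})\le\frac1\kappa+S\sigma,\qquad\int_{-\pi}^\pi\frac{\sigma L_f(\psi)}{\sigma^2+\psi^2}\,d\psi\le C\Big(\frac1\kappa+S\sigma\Big).$$

*Proof.* By Lemma 2, $1-\rho\operatorname{Re}f$ is nonnegative and harmonic in $|z|<e^\gamma$. It equals $1/\kappa$ at $z=1$. Harnack's inequality bounds its value at $e^{-\sigma}$ by
$$\frac1\kappa\cdot\frac{\tanh((\gamma+\sigma)/2)}{\tanh(\gamma/2)}\le\frac{1+\sigma/\gamma}{\kappa}.$$
This is the first claim.

Since $|f|^2$ is subharmonic, the Poisson integral of $L_f$ at $e^{-\sigma}$ is at most $1-\rho^2f(e^{-\sigma})^2\le2(1-\rho f(e^{-\sigma}))$. The Poisson kernel is at least $c\sigma/(\sigma^2+\psi^2)$. ∎

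### B.2 Proof of Parts (a) and (c)

*Part (a).* We may assume $S\le\sqrt{\ln\kappa}$. Fix $\lambda\in[0,1/2]$. Lemma 4 with $\sigma=\gamma$ gives $\int_\gamma^1L_a(\theta)\theta^{-2}d\theta\le CS$.

The interval $[\gamma,1]$ contains the $\lfloor\log_2\kappa\rfloor$ intervals $[1/r,2/r]$ with $r=2,4,8,\ldots\le\kappa$. On one of them, the average of $rL_a$ is at most $CS/\ln\kappa$. So $rL_a\le C/\sqrt{\ln\kappa}$ on a subset of measure at least $1/(2r)$.

By Lemma 3, there is $r'\in\{r,r+1\}$ such that $|b(e^{\mathrm ir'\theta})|\le C/\sqrt{\ln\kappa}$ on at least half of this subset. Thus $|b(e^{\mathrm i\psi})|\le C/\sqrt{\ln\kappa}$ on a subset of $[1,3]$ of measure at least $1/4$.

Also $|b|\le2$ on the unit circle. Subharmonicity of $\ln|b|$ now gives
$$|b(z)|\le\varepsilon:=C(\ln\kappa)^{-c}\qquad(|z|\le1/2).$$
By Cauchy's estimate, $|g_t(\lambda)|\le2^t\varepsilon$. This holds for every $\lambda\in[0,1/2]$. The polynomial $g_t$ has degree at most $2mt$, so Chebyshev's extremal inequality gives
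$$|g_t(1)|\le6^{2mt}2^t\varepsilon\le72^{mt}\varepsilon.$$

Let $\sigma=1/(4S)$, $N=\lceil12S\rceil$ and $\Sigma=\sum_{t<N}|g_t(1)|\le72^{mN}\varepsilon$. The remaining tail of $g$ is divisible by $z^N$ and bounded by $2+\Sigma$ on the unit disc. Lemma 4 and the maximum principle give
$$\tfrac12\le g(e^{-\sigma})\le\Sigma+(2+\Sigma)e^{-3}.$$
Hence $\Sigma\ge1/3$, and $72^{13mS}\ge c(\ln\kappa)^c$. For large $\kappa$ this gives $mS\ge c\ln\ln\kappa$. ∎

*Part (c).* Suppose the scheme has a positive rate for every larger horizon. Letting $\rho\to1$, we get (7) with right side $1$. Take $\zeta=e^{\mathrm i\psi/r}$ and let $r\to\infty$.

The function $|a(e^{\mathrm i\theta})|^2$ is smooth and even, so $|a(\zeta)|=1-O(r^{-2})$. Thus $b(e^{\mathrm i\psi})=0$ for every $\psi$ and every $\lambda\in[0,1/2]$. All the polynomials $g_t$ then vanish, contradicting $g(1)=1$. ∎

### B.3 Proof of Part (b)

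Here $\lesssim$ and $\asymp$ hide constants that depend only on $p$ and $m$.

By Cramer's rule, $G$ is a ratio of two polynomials in $(z,\lambda)$, each of degree at most $p$ in $z$. At $z=1$ the numerator vanishes for all $\lambda\in[0,1/2]$, hence also for $\lambda=1$. Since $g(1)=1$, the denominator vanishes at $(1,1)$ as well. After cancellation, $g$ has degree at most $p-1$. It is not constant, so $p\ge2$.

**Step 1: envelopes.** Substitute
$$z=e^{\mathrm i\psi}=\frac{1+\mathrm iw}{1-\mathrm iw},\qquad w=\tan(\psi/2).$$
Then $w\le\psi\le2w$ for $0<w\le1$. The four functions $g$, $b$, $L=L_g$ and $E=\operatorname{Re}(b\bar g)$ are rational in $w$, of degree $O(p)$. The functions $L$ and $E$ are even, and $L_a\le L+2|E|$.

For $f=\nu\prod_j(w-z_j)/\prod_j(w-z_j')$, define the *envelope*
$$[f](w)=|\nu|\,\frac{\prod_j\max\{w,|z_j|\}}{\prod_j\max\{w,|z'_j|\}},$$
with $[0]=0$. Call $w>0$ *regular* if it differs by a factor of at least two from the modulus of every zero and pole of the four functions, ignoring any that vanishes identically. The following facts are immediate from the product formula.

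* An envelope is continuous and piecewise monomial, with boundedly many pieces and bounded integer exponents. It changes by a bounded factor when $w$ does.
* Its exponent drops only at the modulus of a pole, and by at most the number of poles with that modulus. The envelope of an even function has even exponents.
* At regular points, $|f|\asymp[f]$.
* For fixed $A>1$ and any $w>0$, there is an interval $[w',Aw']\subset(0,w]$ of regular points with $w'\asymp w$. The constant also depends on $A$.

Apply Lemma 4 with $\sigma=w$ on such an interval, and use $L\le1$ and $|E|\le2|b|$. For $0<w\le1$ we obtain
$$[L](w)\lesssim\min\{1,\ \kappa^{-1}+Sw\},\qquad[E](w)\lesssim[b](w). \tag{9}$$

**Step 2: choice of the network.** We claim that some $\lambda\in[0,1/2]$ satisfies
$$[b](1)\gtrsim[g](1). \tag{10}$$
Write $f\in\{g,b\}$ in lowest terms as $N(z)/D(z)$ with $D(0)=1$. Since $D$ has no zero in the unit disc, its coefficient norm is $\asymp1$.

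Modulo $z^{p+1}$ we have $N=Df$ and $f=N/D$. So the coefficient norm of $N$ is comparable to the largest modulus among the Taylor coefficients $f_1,\dots,f_p$.

Substituting for $z$ and multiplying by $(1-\mathrm iw)^p$ is a linear isomorphism on polynomials of degree at most $p$. The envelope of a polynomial at $1$ is its Mahler measure, which is comparable to its coefficient norm. Hence
$$[g](1)\asymp\max_{t\le p}|g_t(1)|,\qquad[b](1)\asymp\max_{t\le p}|g_t(\lambda)|.$$
The polynomials $g_1,\dots,g_p$ have bounded degree, so $|g_t(1)|\lesssim\max_{[0,1/2]}|g_t|$. This proves (10). Fix such a $\lambda$.

**Step 3: dissipation is needed at every scale.** On $(0,1]$ define
$$U(w)=\max_{w\le w'\le1}[b](w')\frac w{w'},\qquad V(w)=\sup_{0<v\le w}[L](v).$$
Given $w\le w'\le1$, choose a regular frequency interval $[\psi,3\psi]\subset(0,\pi/2]$ with $\psi\asymp w'$. Then choose a regular frequency $\theta\le\psi$ with $\theta\asymp w$. For $r=\lceil\psi/\theta\rceil\asymp w'/w$, both $r\theta$ and $(r+1)\theta$ lie in that interval. Lemma 3 and (9) give a constant $C_1$, depending only on $p$ and $m$, with
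$$U\le C_1([L]+[E]),\qquad[E]\le C_1U. \tag{11}$$

We show that $U\lesssim V$. Split $(0,1]$ into boundedly many intervals on which $U$ and $[E]$ are monomials. The exponent of $U$ is an integer at most one, because $U(w)/w$ is nonincreasing. Since $b$ vanishes at $w=0$, we have $U(0+)=0$.

Let $w$ lie in an interval with left end $w_-$, and put $A=2C_1^2$. If the exponent of $U$ is at most zero, or if $w\le A^2w_-$, then $U(w)\le A^2U(w_-)$.

Otherwise $U$ has exponent one on $[w/A^2,w]$. There $[E]/U$ is either zero or a monomial with an odd exponent, and it is bounded by $C_1$. Its value at $w/A$ is therefore at most $C_1/A=1/(2C_1)$. By (11),
$$U(w)=A\,U(w/A)\le2AC_1V(w).$$

In both cases $U(w)\lesssim U(w_-)+V(w)$. Induction over the intervals proves $U\lesssim V$. With (10), we conclude that
$$V(w)\gtrsim[g](1)\,w\qquad(0<w\le1). \tag{12}$$

**Step 4: counting poles.** By (9), for large $\kappa$ there is $\varepsilon\asymp1$ such that $L\le1/2$ at all regular points below $\varepsilon/S$. At these points $[g]\asymp1$. On a sufficiently long regular interval, this forces the exponent of $[g]$ to be zero. Choose $w_0\asymp1/S$ in the interior of such an interval, with $w_0\le1$.

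Regard $g$ as a function of $w$. Let $h$ count its poles of modulus less than $w_0$, and let $k$ count its other finite poles. Then $h+k\le p-1$. Above $w_0$, the exponent of $[g]$ is at least $-k$, so $[g](1)\gtrsim S^{-k}$. From (9) and (12),
$$S^{-k}w\lesssim V(w)\lesssim\min\{1,\ \kappa^{-1}+Sw\}. \tag{13}$$

Near zero, $V$ is constant and equals $1-\rho^2\le2/\kappa$. Call a maximal subinterval of $(0,w_0]$ on which $V$ strictly increases a *rise*. Between rises, $V$ is constant.

A rise that ends before $w_0$ ends where the exponent of $[L]$ drops. Since $L(w)=1-\rho^2g(w)g(-w)$, this happens only at the modulus of a pole of $g$. So there are at most $h$ such rises.

On a rise $[u,v]$, we have $V=[L]$ with positive even exponents. Thus $V(v)\ge V(u)(v/u)^2$. By (13), $u\lesssim S^kV(u)$, and so
$$v\lesssim S^k\sqrt{V(u)V(v)}. \tag{14}$$
Put $W=S^{k+1}$. Inserting (14) into the upper bound of (13) gives $V(v)\lesssim\kappa^{-1}+W\sqrt{V(u)V(v)}$. Therefore
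$$V(v)\lesssim\kappa^{-1}+W^2V(u).$$

Let $u_*$ be the start of the rise that ends at $w_0$. If there is no such rise, let $u_*=w_0$. The earlier rises give $V(u_*)\lesssim W^{2h}/\kappa$.

In either case (14) holds for the pair $(u_*,w_0)$. Since $w_0\asymp1/S$ and $V(w_0)\lesssim1$,
$$1\lesssim W^2V(u_*)\lesssim\frac{S^{2(h+1)(k+1)}}{\kappa}.$$
Finally, $(h+1)+(k+1)\le p+1$ implies $2(h+1)(k+1)\le\lfloor(p+1)^2/2\rfloor$. Hence $S\gtrsim\kappa^{e_p}$. ∎

## Appendix C: Proof of Proposition 1

Use no anchors, one stage, and $j$ trackers in series. This is a $(j+1,1)$-scheme with
$$G(z,\lambda)=\Big(\frac{1-z}{1-\lambda z}\Big)^j\lambda zR_\alpha(\lambda z).$$
Take $\alpha=c\chi^{-j-1}$ and $\gamma=c\alpha/\kappa$ with $c$ small. Then $G(z,M)$ is analytic for $|z|\le e^{3\gamma}$, with $G(1,M)=\Pi$ and $g(e^\gamma)\le1+1/(4\kappa)$. As in Appendix A,
$$\|G(z,M)-g(z)\Pi\|_\infty\le C\alpha\chi^{j+1}|1-z|^j\qquad(|z|\le e^\gamma). \tag{15}$$

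*Euclidean instances ($j=1$).* By (15), every eigenvalue of $G(z,M)$ on $\mathbf 1^\perp$ has modulus at most one. Since $M$ is symmetric, the spectral norm of $G(z,M)$ is at most $1+1/(4\kappa)$ on $|z|=e^\gamma$.

The responses to the constant answers $H_i(x_*)$ and to the noise give
$$x-x_*=G*(H(x)-H(x_*))+r,\qquad r_t=O(e^{-2\gamma t}).$$
Apply Parseval's identity with weights $e^{\gamma t}$ to truncations of these sequences. Since $\rho(1+1/(4\kappa))<1$, we obtain $\sum_{t,i}e^{2\gamma t}\|x_{t,i}-x_*\|^2<\infty$.

*Affine instances ($j=2$).* For $z=e^{\gamma+\mathrm i\psi}$ with $|\psi|\le\pi$,
$$|g(z)|\le g(e^\gamma)(1-c'\psi^2),\qquad |1-z|^2\le C(\gamma^2+\psi^2),$$
where $c'>0$ is absolute. So (15) gives $\|G(z,M)\|_\infty\le1+1/(2\kappa)$ on this circle. By the maximum principle, the same holds inside it.

Let $P$ be the block diagonal matrix of the linear parts of the $H_i$. In the complexified norm, maximized over agents, $\|G(z,M)P\|<1$ for $|z|\le e^\gamma$. Hence
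$$(1-z)\sum_tx_tz^t=(I-GP)^{-1}G\Big(H(0)+(1-z)\sum_t\omega_tz^t\Big)$$
is analytic on that closed disc. Its value $x$ at $z=1$ solves $x=\Pi H(x)$, so it equals $x_*$ at every agent. The iterates therefore converge to $x_*$ at rate $\gamma$. ∎
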